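# On the critical power of the fractional posterior in generalized reduced-rank regression with dependent responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized reduced-rank regression treats the responses as conditionally independent with known dispersion, and fractional posteriors are recommended as a protection against errors in the model. We ask how small the power $\alpha$ of the likelihood must be when the responses are in fact correlated or overdispersed. We consider the spectral scaled Student prior, canonical and non-canonical links, and a Gaussian design in which the numbers $p$ of predictors and $q$ of responses grow proportionally. We find an explicit critical power $\alpha_c$. Below it, the fractional posterior keeps the low-rank rate of the well-specified model. Above it, the posterior creates about $q/\log q$ spurious factors, and its error is within a logarithm of the rate without rank constraint. We obtain the leading constants of both quantities. Unless the scores are merely rescaled by a common factor, $\alpha_c$ is strictly larger than the powers covered by the central condition and strictly smaller than the power selected by information matching. In particular, correlation alone makes the ordinary posterior overfit, even when every marginal model is correct.

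## 1 Introduction

Reduced-rank regression explains many responses through a few linear combinations of the predictors. If the $p\times q$ coefficient matrix has rank $r$, the total prediction error can be reduced from order $pq$ to order $r(p+q)$ [5]. Similar results hold for binary, count and mixed responses [17].

On the Bayesian side, Mai [19] studied this model through fractional posteriors [1, 4], in which the likelihood is raised to a power $\alpha$. He used the spectral scaled Student prior [6, 28] and stated the rate $r(p+q)$, up to a logarithm, for every $\alpha\in(0,1)$. Robustness is a main motivation for taking $\alpha<1$. In the misspecified result of [19], however, the responses remain independent and remain in the working exponential family. Responses measured on the same subject are usually correlated, and counts are often overdispersed. Which powers protect against these two errors?

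The literature suggests two answers. General concentration theorems rest on the central condition [7, 11], which requires tempering for the noisiest direction. The oracle inequalities of [6] likewise allow dependent noise when the temperature is high enough. Calibration rules instead temper for an average direction [18, 22]. It is known that too large a power can be harmful under misspecification [12], but to our knowledge the boundary has not been located for a rank-adaptive prior.

In this work we locate it, and it lies strictly between the two answers whenever they differ. We give an explicit function $f(\alpha)\ge0$ that measures the evidence for adding one factor of pure noise, and we let $\alpha_c$ be the largest zero of $f$. For $\alpha<\alpha_c$, the fractional posterior concentrates at the well-specified rate. For $\alpha>\alpha_c$, with the prior scale of [19], it has
$$
\Big(\frac{f(\alpha)}8+o(1)\Big)\frac{q}{\log q}
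$$
spurious factors and an error of order $pq/\log q$. The posterior mean overfits as well. The responses are not required to have exponential moments.

The closest work in technique concerns mismatched estimation of a rank-one matrix, where spherical integrals give the exact cost of ignoring the structure of the noise [3, 9]. The rank is fixed there, so it cannot inflate. The effect of tempering on the effective rank in reduced-rank regression is explored numerically in [21]. We use the rank-one asymptotics of Guionnet and Maïda [13], the idea that spherical integrals of sublinear rank are asymptotically additive [16], and small singular value estimates of the type introduced by Szarek [25]. Spherical integrals appear as likelihood ratios for a spike in [20]. The additional observation here is that the Student prior charges about $2k^2\log q$ for $k$ factors at the noise level, while the integrated likelihood rewards them linearly in $k$.

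Section 2 describes the model and the posterior. Section 3 states the results, Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Model and method

### 2.1 Notations

We write $\|A\|$, $\|A\|_F$ and $s_l(A)$ for the spectral norm, the Frobenius norm and the singular values of $A$. We put $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\|A\|_W^2=\operatorname{tr}(AWA^\top)$. The Euclidean norm is $|\cdot|$. The spectral distribution of a symmetric matrix is the empirical distribution of its eigenvalues. Limits are taken as $p\to\infty$. Positive constants $c,C$ do not depend on $n,p,q,r$ and may change from line to line.

### 2.2 Model

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i\le n$, and $X$ is the matrix with rows $x_i^\top$. The *working model* is that of [19]. Given $B=(\beta_1,\dots,\beta_q)\in\mathbb R^{p\times q}$, it takes the $y_{ij}$ to be independent with log-density $\varphi(y_{ij},x_i^\top\beta_j)$, where
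$$
\varphi(y,\eta)=\frac{y\,\theta(\eta)-b(\theta(\eta))}{a}+c(y,a),\qquad \theta=(h\circ b')^{-1},
$$
and $h$ is an increasing link function.

We suppose that the means are correctly specified:
$$
\mathbb E(y_{ij}\mid x_i)=h^{-1}(\eta_{ij}),\qquad \eta_{ij}=x_i^\top\beta_{0j},\qquad \operatorname{rank}(B_0)\le r,\quad r\ge1 .
$$
The variances and the dependence between responses may differ from those of the working model. With primes denoting derivatives in $\eta$, put $e_{ij}=\varphi'(y_{ij},\eta_{ij})$ and $\psi_{ij}=-\varphi''(y_{ij},\eta_{ij})$. Define the $q\times q$ matrices
$$
W=\operatorname{diag}(w_1,\dots,w_q),\quad w_j=\mathbb E\psi_{1j},\qquad K=(\mathbb E\,e_{1j}e_{1k})_{j,k}.
$$
When the working model is correct, $K=W$.

**Example 1** (Overdispersion). If the responses are conditionally independent and their variances are $\phi$ times those of the working model, then $K=\phi W$.

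**Example 2** (Correlated responses). If every response follows its working model but the responses are dependent, as in multivariate probit regression, then $K$ and $W$ have the same diagonal.

**Example 3** (Equal weights). The matrix $W$ is a multiple of the identity in Gaussian regression and in gamma regression with the log link. The same holds for every link when the norms $|\beta_{0j}|$ are equal.

### 2.3 Prior distribution and fractional posterior

Let $L_n(B)$ be the working likelihood. For $\alpha>0$ we consider
$$
\pi(B)\propto\det(\tau^2\mathbf I_p+BB^\top)^{-(p+q+2)/2},\qquad
\pi_{n,\alpha}(\mathrm dB)\propto L_n(B)^\alpha\,\pi(\mathrm dB),
$$
and the mean $\hat B=\int B\,\pi_{n,\alpha}(\mathrm dB)$. The case $\alpha=1$ is the ordinary posterior. The prior scale enters our results through
$$
L=\log\frac{p}{n\tau^2}.
$$

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** We have $x_i\sim N(0,\mathbf I_p)$, and the law of $y_i$ given $x_i$ depends on $x_i$ only through $B_0^\top x_i$. Moreover $\max_j|\beta_{0j}|\le C$, $p/q\to\gamma\in(0,\infty)$, and $p^{2+\delta}\le n\le p^{1/\delta}$ for some $\delta>0$.

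**Assumption 2.** The function $\theta$ is three times continuously differentiable on $\mathbb R$, with $\theta'>0$ and $b''>0$. The functions $\varphi(y_{1j},\cdot)$ are almost surely concave. Every moment of
$$
\max_{k=1,2,3}\ \sup_{|s|\le1}|\varphi^{(k)}(y_{1j},\eta_{1j}+s)|
$$
is bounded uniformly in $j$ and $p$.

Assumption 2 covers Gaussian, logistic, probit and Poisson regression, and gamma and negative binomial regression with the log link, as soon as the responses have bounded moments of every order. The two assumptions imply $c\le w_j\le C$ (see the proof of Lemma 1).

For $\omega\in(0,\infty]$, define
$$
D_\omega=(W+\omega^{-1}\mathbf I_q)^{-1},\qquad T_\omega=D_\omega^{1/2}KD_\omega^{1/2}.
$$

**Assumption 3.** The spectral distribution of $W$ converges. For each $\omega\in(0,\infty]$, the spectral distribution of $T_\omega$ converges to some $\nu_\omega\neq\delta_0$, and $\|T_\omega\|\to s_\omega:=\max\operatorname{supp}\nu_\omega<\infty$.

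This holds, for instance, when the responses form conditionally independent clusters and the corresponding blocks of $(W,K)$ are of finitely many types, each with a positive limiting frequency.

**Assumption 4.** We have $n\tau^2\le1/p$ and $rL^2=o(p)$.

The scale may depend on $X$, in which case Assumption 4 is required in probability. The choice $\tau^2=2a/(pq\|X\|_F^2)$ of [19] gives $L\sim4\log p$, and it is allowed when $r=o(p/\log^2p)$.

Assumptions 1–4 are in force throughout, and $\alpha$ is fixed.

### 3.2 Concentration and overfitting

Put $G(\omega)=\lim q^{-1}\log\det(\mathbf I_q+\omega W)$ and
$$
J(\alpha,\omega)=\inf_{\substack{0<t\le1\\ t\alpha s_\omega<1}}
\left\{\int\Big[\frac{(1-t)\alpha s}{1-t\alpha s}-\log(1-t\alpha s)\Big]\nu_\omega(\mathrm ds)+\gamma\Big[\frac{1-t}{t}+\log t\Big]\right\}.\tag{1}
$$
We define
$$
f(\alpha)=\sup_{0<\omega<\infty}\{J(\alpha,\omega)-G(\omega)\},\qquad
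\alpha_c=\sup\{\alpha:f(\alpha)=0\}.
$$
In the proofs, $q\{J(\alpha,\omega)-G(\omega)\}/2$ appears as the logarithm of the tempered Bayes factor of one noise factor of strength $\omega$. The function $f$ is finite, nonnegative, nondecreasing and convex (Lemma 2), and $0<\alpha_c<\infty$ (Proposition 1).

**Theorem 1.** *If $\alpha<\alpha_c$, then with probability tending to one,*
$$
\|\hat B-B_0\|_F^2\le\int\|B-B_0\|_F^2\,\pi_{n,\alpha}(\mathrm dB)\le C\,\frac{r(p+q)L}{n}.
$$

**Theorem 2.** *Let $\alpha>\alpha_c$, so that $f(\alpha)$ and its one-sided derivatives $f'_\pm(\alpha)$ are positive. Fix a small enough $s_0>0$ and any $\varepsilon>0$. The $\pi_{n,\alpha}$-probability of each of the following events tends to one in probability:*
$$
\Big|\frac{2L}{q}\,\#\big\{l:s_l(B)>s_0\sqrt{q/n}\big\}-f(\alpha)\Big|\le\varepsilon,\tag{2}
$$
$$
f(\alpha)f'_-(\alpha)-\varepsilon\le\frac{2Ln}{q^2}\,\|B-B_0\|_W^2\le f(\alpha)f'_+(\alpha)+\varepsilon.\tag{3}
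$$
*Moreover, with probability tending to one,*
$$
\|\hat B-B_0\|_F^2\ge c\,\frac{pq}{nL^2}.\tag{4}
$$

**Remark 1.** By convexity, the two limits in (3) coincide for all but countably many $\alpha$. Since $\|X^\top X/n-\mathbf I_p\|\to0$, both theorems also describe the prediction error $\|X(B-B_0)\|_F^2$. For a fixed rank and the scale of [19], this error jumps from $O(p\log p)$ to order $p^2/\log p$ as $\alpha$ crosses $\alpha_c$.

**Remark 2.** The design and the lower bound on $n$ are used only in Lemma 1. In Gaussian regression with i.i.d. Gaussian error vectors and a fixed design satisfying $X^\top X=n\mathbf I_p$, the expansion in that lemma is exact. The theorems then hold for $p\le n\le p^{1/\delta}$.

### 3.3 Location of the critical power

Consider the two powers
$$
\alpha_{\min}=\lim\|W^{-1/2}KW^{-1/2}\|^{-1},\qquad
\alpha_{\max}=\lim\frac{\operatorname{tr}W}{\operatorname{tr}K}.
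$$
The first limit is $1/s_\infty$. The second exists because $\operatorname{tr}T_\omega/(q\omega)=\operatorname{tr}K/q+O(\omega)$.

**Proposition 1.** *We have $\alpha_{\min}\le\alpha_c\le\alpha_{\max}$. If $\alpha_{\min}<\alpha_{\max}$, both inequalities are strict.*

**Corollary 1.** *In Example 1, $\alpha_c=1/\phi$. In Example 2, $\alpha_c<1$ as soon as $\liminf q^{-1}\sum_{j\ne k}K_{jk}^2>0$.*

With equal weights, the formula simplifies.

**Proposition 2.** *If $W$ is a multiple of the identity, then*
$$
\alpha_c=\inf_{x>0}\frac{x}{1-e^{-J(x,\infty)}}.\tag{5}
$$
*For fixed $\nu_\infty$, this is nonincreasing in $\gamma$. It tends to $\alpha_{\max}$ as $\gamma\to0$ and to $\alpha_{\min}$ as $\gamma\to\infty$.*

For example, take $p=q$ and Gaussian errors of unit variance that come in independent pairs with correlation $1/2$. With $a=1$, we have $\alpha_{\min}=2/3$ and $\alpha_{\max}=1$. Numerical evaluation gives $\alpha_c\approx0.895$ and $f(1)\approx0.21$.

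**Remark 3.** The central condition requires $\mathbb E\{L_1(B)/L_1(B_0)\}^\alpha\le1$ for all $B$. Its second-order form at $B_0$ forces $\alpha K\preceq W$. Theorem 1 therefore gives the low-rank rate on an interval $(\alpha_{\min},\alpha_c)$ where this condition fails.

**Remark 4.** Let $\mathcal H$ be the negative expected Hessian of the log-likelihood of one observation, and $\mathcal K$ the covariance of its score. Information matching [18] targets the power $\operatorname{tr}(\mathcal H\mathcal K^{-1}\mathcal H)/\operatorname{tr}\mathcal H$. By the Cauchy–Schwarz inequality, this is at least $\operatorname{tr}\mathcal H/\operatorname{tr}\mathcal K$, which tends to $\alpha_{\max}$. With equal weights, the magnitude adjustment $pq/\operatorname{tr}(\mathcal H^{-1}\mathcal K)$ of [22] also tends to $\alpha_{\max}$. These rules were designed for fixed dimension. Here they fall in the overfitting phase whenever $\alpha_{\min}<\alpha_{\max}$.

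## 4 Proofs

Statements about data-dependent quantities hold on events whose probability tends to one. On these events, $o(1)$ denotes a deterministic null sequence.

The prior and the design are invariant under rotations of $\mathbb R^p$. We may thus assume that the last $d=p-r$ rows of $B_0$ vanish. Put
$$
M=\sqrt n\,(B-B_0),\qquad \ell(M)=\log\frac{L_n(B)}{L_n(B_0)},\qquad \kappa=n\tau^2,\qquad v=\frac{q^2}{L},\qquad \rho=p^{1+\delta/8}.
$$
Assumption 4 gives $L\ge2\log p$ and $rpL=o(v)$. Let $M_\parallel$ and $M_\perp$ consist of the first $r$ and the last $d$ rows of $M$. Let $Z$ consist of the last $d$ rows of $\nabla\ell(0)$.

The prior is a matrix $t$ distribution, and we use its standard properties [14, Chapter 4]. The density of $\sqrt nB$ at $A$ is
$$
c_p\det(\mathbf I_p+AA^\top/\kappa)^{-(p+q+2)/2},\qquad
c_p=\prod_{i=1}^p\frac{\Gamma((q+i+2)/2)}{(\pi\kappa)^{q/2}\,\Gamma((i+2)/2)}.\tag{6}
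$$
The marginal law $\pi_\perp$ of $M_\perp$ has the same form with $d$ in place of $p$. Equivalently, let $S$ be a standard $d\times d$ Wishart matrix with $d+2$ degrees of freedom. Given $S$, the columns of $M_\perp$ are i.i.d. $N(0,\kappa S^{-1})$.

For $\xi,\zeta>0$, define
$$
\mathcal Z(\xi,\zeta)=\int\exp\Big\{\xi\langle Z,M_\perp\rangle-\frac\zeta2\|M_\perp\|_W^2\Big\}\,\pi_\perp(\mathrm dM_\perp),
$$
and let $Q_{\xi,\zeta}$ be the probability measure obtained by normalizing the integrand.

### 4.1 Proofs for Section 3.2

Let $\Pi$ be the fractional posterior of $M$, and put $\mathcal N=\{\|M\|_F\le\rho\}$. Lemmas 4(a) and 5 give $\int e^{\alpha\ell}\,\mathrm d\pi\ge e^{-CrpL}$. Since $rpL=o(\rho^2)$, Lemma 1(b) yields
$$
\int_{\mathcal N^c}(1+\|M\|_F^2)\,\mathrm d\Pi\le e^{-c\rho^2}.\tag{7}
$$
For fixed $|s|,|s'|<\alpha/2$ and $0<\varepsilon<\alpha/2$, Lemmas 1(b) and 5 also give
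$$
\int_{\mathcal N}\exp\Big\{s\langle Z,M_\perp\rangle-\frac{s'}2\|M_\perp\|_W^2+c\|M_\parallel\|_F^2\Big\}\mathrm d\Pi
\le e^{CrpL}\,\frac{\mathcal Z(\alpha+s,\alpha+s'-\varepsilon)}{\mathcal Z(\alpha,\alpha+\varepsilon)}.\tag{8}
$$

**Proof of Theorem 1.** Choose $\varepsilon$ with $\alpha^2/(\alpha-2\varepsilon)<\alpha_c$, and take $s=0$ and $s'=-\varepsilon$ in (8). By Lemma 4(a),
$$
\int_{\mathcal N}e^{c\|M\|_F^2}\,\mathrm d\Pi\le e^{CrpL}.
$$
Jensen's inequality and (7) give $\int\|M\|_F^2\,\mathrm d\Pi\le CrpL$. The bound for $\hat B$ follows from Jensen's inequality as well. ∎

**Proof of Theorem 2.** Put $\Phi=f^2/8$. Apply Lemma 4(b) to (8) and let $\varepsilon\downarrow0$. Since $\Phi$ is continuous, the left side of (8) is at most
$$
\exp\Big\{v\Big[\Phi\Big(\frac{(\alpha+s)^2}{\alpha+s'}\Big)-\Phi(\alpha)+o(1)\Big]\Big\}.
$$
The argument of the first $\Phi$ is $\alpha+2s-s'+O(s^2+s'^2)$.

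Now fix $\varepsilon>0$ and apply Markov's inequality with three choices: $s=0$ and small $s'$ of either sign; $s'=0$ and small $s<0$; and $s=s'=0$. Together with (7), this shows that outside a set of posterior probability $e^{-cv}$,
$$
2\Phi'_-(\alpha)-\varepsilon\le\frac{\|M_\perp\|_W^2}{v}\le2\Phi'_+(\alpha)+\varepsilon,\qquad
\frac{\langle Z,M_\perp\rangle}{v}\ge2\Phi'_-(\alpha)-\varepsilon,\qquad
\frac{\|M_\parallel\|_F^2}{v}\le\varepsilon.\tag{9}
$$
As $2\Phi'_\pm=ff'_\pm/2$, this proves (3).

We have $\|Z\|_F\le Cq$, so $|\langle Z,M_\perp\rangle|\le Cq\rho$ on $\mathcal N$. Hence (7) and (9), with $\varepsilon$ small, give $\int\langle Z,M_\perp\rangle\,\mathrm d\Pi\ge cv$. By the Cauchy–Schwarz inequality, $\sqrt n\|\hat B-B_0\|_F\ge cv/q$. This proves (4).

Finally, on the part of $\mathcal N$ where (9) holds, Lemma 1(b) gives
$$
\ell(M)\le\langle Z,M_\perp\rangle-\tfrac12\|M_\perp\|_W^2+o(v).
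$$
Lemmas 4(b) and 5 give $\int e^{\alpha\ell}\,\mathrm d\pi\ge e^{-o(v)}\mathcal Z(\alpha,\alpha)$. Thus every event $E$ depending on $M_\perp$ satisfies
$$
\Pi(E)\le e^{o(v)}Q_{\alpha,\alpha}(E)+o(1).
$$
We apply this to the exceptional event of Lemma 4(c). The matrix $M_\perp$ is obtained by deleting $r$ rows of $\sqrt nB$, which changes the count of singular values by at most $r=o(q/L)$. This proves (2). ∎

### 4.2 Proofs for Section 3.3

**Proof of Proposition 1.** We have
$$
\det(\mathbf I-\alpha T_\omega)\det(\mathbf I+\omega W)=\det\{\mathbf I+\omega(W-\alpha K)\}.
$$
If $\alpha s_\omega<1$, the choice $t=1$ in (1) therefore gives
$$
J(\alpha,\omega)-G(\omega)\le-\lim\frac1q\log\det\{\mathbf I+\omega(W-\alpha K)\}.\tag{10}
$$
The derivative in $t$ of the expression in (1) is
$$
(1-t)\Big\{\int\frac{\alpha^2s^2}{(1-t\alpha s)^2}\,\nu_\omega(\mathrm ds)-\frac{\gamma}{t^2}\Big\}.\tag{11}
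$$
Since $s_\omega\le C\omega$, it is nonpositive on $(0,1]$ when $\omega$ is small. Then (10) is an equality, and
$$
J(\alpha,\omega)-G(\omega)\ge\omega\lim\frac{\operatorname{tr}(\alpha K-W)}q+\frac{\omega^2}2\liminf\frac{\|\alpha K-W\|_F^2}{q}-C\omega^3.\tag{12}
$$
Hence $f(\alpha)>0$ for $\alpha>\alpha_{\max}$.

Suppose that $\alpha_{\min}<\alpha_{\max}$. By Assumption 3, a positive proportion of the eigenvalues of $\alpha_{\max}T_\infty$ exceed $1+c$. At $\alpha=\alpha_{\max}$, the first coefficient in (12) thus vanishes and the second is positive. So $f(\alpha_{\max})>0$, and $\alpha_c<\alpha_{\max}$ by continuity.

Now take $\alpha=\alpha_{\min}$. Then $\alpha s_\omega<1$ for every finite $\omega$, and the eigenvalues of $W-\alpha K$ lie in $[-o(1),C]$. Since $\log(1+\omega x)\ge c\min(\omega,1)x$ on $[0,C]$, (10) gives
$$
J(\alpha_{\min},\omega)-G(\omega)\le-c\min(\omega,1)(\alpha_{\max}-\alpha_{\min})\le0 .
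$$
Thus $\alpha_c\ge\alpha_{\min}$. By Lemma 2, $J(\cdot,\omega)$ is Lipschitz with constant $C\min(\omega,1)$. If $\alpha_{\min}<\alpha_{\max}$, it follows that $f$ still vanishes slightly to the right of $\alpha_{\min}$. ∎

**Proof of Corollary 1.** In Example 1, $\alpha_{\min}=\alpha_{\max}=1/\phi$. In Example 2, $\alpha_{\max}=1$ and $T_\infty$ has unit diagonal. So $\nu_\infty$ has mean one and positive variance, which gives $\alpha_{\min}<1$. ∎

**Proof of Proposition 2.** Let $w$ be the limit of the common weight, and put $\lambda=w\omega/(1+w\omega)$ and $J(x)=J(x,\infty)$. Then $J(\alpha,\omega)=J(\alpha\lambda)$ and $G(\omega)=-\log(1-\lambda)$. Hence $f(\alpha)=0$ if and only if $1-x/\alpha\le e^{-J(x)}$ for all $x>0$. This is (5). The coefficient of $\gamma$ in (1) is nonnegative, which gives the monotonicity.

If $x>\alpha_{\min}$, the admissible $t$ in (1) stay away from one. Thus $J(x)\to\infty$ as $\gamma\to\infty$, and $\limsup\alpha_c\le x$.

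As $\gamma\to0$, the choice $t=\sqrt\gamma$ gives $J(\alpha_{\max})\le1+o(1)$. By convexity, $x/J(x)\ge\alpha_{\max}-o(1)$ uniformly in $x\le\alpha_{\max}$. The ratio in (5) is at least $\max\{x,x/J(x)\}$, so $\liminf\alpha_c\ge\alpha_{\max}$. Proposition 1 supplies the reverse inequalities. ∎

### 4.3 Lemmas

The first lemma reduces the likelihood to a quadratic form.

**Lemma 1.**

*(a) On a suitable probability space, $\|Z-\Xi K^{1/2}\|=o(\sqrt q)$, where $\Xi$ is a $d\times q$ standard Gaussian matrix. In particular $\|Z\|^2\le Cq$.*

*(b) If $\|M\|_F\le\rho$, then*
$$
\ell(M)\le\langle Z,M_\perp\rangle-\frac{1-o(1)}2\|M_\perp\|_W^2-c\|M_\parallel\|_F^2+Crp\log p .
$$
*If $\|M\|_F\ge\rho$, then $\ell(M)\le-c\rho\|M\|_F$.*

*(c) If $\|M_\parallel\|_F\le1$ and all columns of $M_\perp$ have squared norm at most $p\log p$, then*
$$
\ell(M)\ge\langle Z,M_\perp\rangle-\frac{1+o(1)}2\|M_\perp\|_W^2-Crp\log p .
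$$

**Proof.** Since the means are correct, $\mathbb E(e_{ij}\mid x_i)=0$ and
$$
\mathbb E(\psi_{ij}\mid x_i)=b''(\theta(\eta_{ij}))\,\theta'(\eta_{ij})^2/a .
$$
The right side is a positive continuous function of $\eta_{ij}$. Put $H_j=n^{-1}\sum_i\psi_{ij}x_ix_i^\top$. The bound on $|\beta_{0j}|$ and Assumption 2 give $c\mathbf I\preceq\mathbb EH_j\preceq C\mathbf I$. The last $d$ coordinates of $x_i$ are independent of the pair formed by $y_i$ and the first $r$ coordinates. So $\mathbb EH_j$ is block diagonal, with lower block $w_j\mathbf I_d$. In particular $c\le w_j\le C$, and Assumption 3 gives $\|K\|\le C$.

Let $A=p^{\delta/100}$. With probability tending to one, the $nq$ envelopes of Assumption 2 are all at most $A$, and $\max_i|x_i|^2\le2p$ and $\|X\|^2\le2n$. Truncating the envelopes and the $|x_i|$ at these levels changes expectations by less than any power of $p^{-1}$. The matrix Bernstein inequality [26], with summands of norm $O(A^2p)$, then gives
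$$
\max_j\|H_j-\mathbb EH_j\|+\|\hat K-K\|=o(1),\qquad \hat K=\frac1n\sum_ie_ie_i^\top .
$$
Given the scores, the rows of $Z$ are i.i.d. $N(0,\hat K)$. Since $\|\hat K^{1/2}-K^{1/2}\|\le\|\hat K-K\|^{1/2}$, this proves (a).

The first $r$ rows $Z_\parallel$ of $\nabla\ell(0)$ satisfy $\mathbb E\|Z_\parallel\|_F^2\le Crq$. So $\|Z_\parallel\|_F^2\le rp\log p$ with probability tending to one.

Let $m$ be column $j$ of $M$, and put $s_i=x_i^\top m/\sqrt n$, so that $\sum_is_i^2\le2|m|^2$. This column contributes $\sum_i\Delta_i$ to $\langle\nabla\ell(0),M\rangle-\ell(M)$, where $\Delta_i\ge0$ by concavity and
$$
|\Delta_i-\psi_{ij}s_i^2/2|\le A|s_i|^3\quad\text{if }|s_i|\le1 .
$$
In the situation of (c), all $|s_i|$ are at most $Cp\sqrt{\log p/n}\le A^{-2}$. Hence $\sum_i\Delta_i=m^\top H_jm/2+o(|m|^2)$, and (c) follows.

For (b), we discard the indices with $|s_i|>A^{-2}$. There are at most $N=2A^4\rho^2$ of them. By the Gaussian norm bound [27, Corollary 5.35] and a union bound, every submatrix of $X$ with at most $N$ rows has squared norm at most $C(p+N\log n)$. The discarded indices thus contribute at most $CA(p+N\log n)|m|^2/n=o(|m|^2)$ to $m^\top H_jm$. It follows that
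$$
\sum_i\Delta_i\ge m^\top H_jm/2-o(|m|^2).
$$
Summing over columns and applying Young's inequality to $\langle Z_\parallel,M_\parallel\rangle$ gives the first claim of (b). That claim implies $\ell\le-c\rho^2$ on the sphere $\|M\|_F=\rho$. The second claim follows because $\ell$ is concave and $\ell(0)=0$. ∎

For a subspace $V\subset\mathbb R^d$, let $\mathrm du$ be the uniform probability on its unit sphere. Put
$$
J_n(\alpha,\omega,V)=\frac2q\log\int\exp\Big(\frac\alpha2u^\top ZD_\omega Z^\top u\Big)\mathrm du,\qquad
k_0=\lceil p(\log p)^{-1/3}\rceil .
$$

**Lemma 2.** *For each $\alpha>0$, $J_n(\alpha,\omega,V)\to J(\alpha,\omega)$ in probability, uniformly over bounded $\omega$ and over $V$ of codimension at most $k_0$. The function $J(\cdot,\omega)$ is convex, nondecreasing, zero at the origin, and Lipschitz with constant $C\min(\omega,1)$. The function $J(\alpha,\cdot)$ is Lipschitz. Consequently $f$ is finite, nonnegative, nondecreasing and convex.*

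**Proof.** We use two published results.

The first is [13, Theorem 6]. Let $A_d$ be symmetric $d\times d$ matrices whose spectral distributions converge to $\mu$ and whose extreme eigenvalues have finite limits, the upper one being $\lambda_+$. Then
$$
\frac2d\log\int e^{d\,u^\top A_du/2}\,\mathrm du\to\inf_{z>\lambda_+}\Big\{z-1-\int\log(z-x)\,\mu(\mathrm dx)\Big\}.\tag{13}
$$
By passing to subsequences, it suffices that the smallest eigenvalue be bounded.

The second concerns $A_d=d^{-1}\Xi T\Xi^\top$, where $T\succeq0$ has limiting spectral distribution $\nu$ and $\|T\|\to s_+=\max\operatorname{supp}\nu$. The spectral distribution of $A_d$ converges to a law $\mu$ [23], and $\|A_d\|\to\lambda_+=\max\operatorname{supp}\mu$ [2]. Moreover [24], the map $z\mapsto t=\int(z-x)^{-1}\mu(\mathrm dx)$ on $(\lambda_+,\infty)$ is the inverse of
$$
z(t)=\frac1t+\frac1\gamma\int\frac{s}{1-ts}\,\nu(\mathrm ds),\qquad0<t<t_* .
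$$
Here $(0,t_*)$ is the part of $(0,1/s_+)$ on which this convex function decreases.

We take $T=\alpha K^{1/2}D_\omega K^{1/2}$, which has the spectrum of $\alpha T_\omega$. By Lemma 1(a), the matrix $\alpha ZD_\omega Z^\top/d$ has the same limiting spectral distribution and norm as $A_d$. By interlacing, so does its compression to any subspace of codimension at most $k_0=o(d)$. Hence $J_n$ converges, uniformly in $V$, to $\gamma$ times the right side of (13).

Substitute $z=z(t)$ in (13) and multiply by $\gamma$. The resulting function has derivative $\gamma(1-t)z'(t)$, which is (11). Its difference from the expression in (1) tends to zero as $t\downarrow0$, so the two functions agree. By the sign of (11), both infima are reached as $t\uparrow\min(1,t_*)$. The limit is therefore $J(\alpha,\omega)$.

Finally, $\|Z\|^2\le Cq$, $\|D_\omega\|\le C\min(\omega,1)$ and $\|D_\omega-D_{\omega'}\|\le|\omega-\omega'|$. So $J_n$ has the stated convexity, monotonicity and Lipschitz properties. They pass to the limit and give uniformity in $\omega$. The properties of $f$ follow, since $G\ge0$ and $J-G\to0$ as $\omega\downarrow0$. ∎

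The next lemma gives the prior cost of $k$ factors. It is a variant of the estimates in [25].

**Lemma 3.** *Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $S$. For $1\le k\le d/2$ there is a number $R_k$ with*
$$
\log R_k=\frac{k^2}2\log\frac d{k^2}+O(k^2+k\log d)
$$
*such that $\mathbb P(\lambda_k\le\sigma)\le R_k\sigma^{k(k+2)/2}$ for every $\sigma>0$. If $0<\varepsilon\le1$ and $4\sigma d\le k$, then also*
$$
\mathbb P\Big(\lambda_1,\dots,\lambda_k\in[\sigma,(1+\varepsilon)\sigma],\ \sum_{l>k}\lambda_l^{-1}\le\frac dk\Big)\ge R_k\,\sigma^{k(k+2)/2}e^{-C_\varepsilon k^2}.
$$

**Proof.** The unordered eigenvalues of a standard $m\times m$ Wishart matrix with $m+g$ degrees of freedom have density proportional to
$$
\prod_l\lambda_l^{(g-1)/2}e^{-\lambda_l/2}\prod_{l<l'}|\lambda_l-\lambda_{l'}| .
$$
By Selberg's formula [8], the normalizing constant is
$$
I(m,g)=2^{m(m+g)/2}\prod_{j=1}^m\frac{\Gamma(1+j/2)\,\Gamma((g+j)/2)}{\Gamma(3/2)} .
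$$
Put $R_k=\binom dk I(d-k,2k+2)/I(d,2)$. With $\Gamma_j=\Gamma(1+j/2)$,
$$
R_k=\binom dk\,2^{-k(k+2)/2}\,\Gamma(3/2)^k\prod_{j=d-k+1}^d\frac{\Gamma_{j+k}}{\Gamma_j}\ \prod_{j=1}^{2k}\Gamma_j^{-1}.
$$
Stirling's formula gives the stated expansion.

For the upper bound, use $\lambda_{l'}-\lambda_l\le\lambda_{l'}$ when $l\le k<l'$. The integral over the $d-k$ large eigenvalues is then at most $I(d-k,2k+2)$. The integral over the $k$ small ones is at most $\sigma^{3k/2+k(k-1)/2}$.

For the lower bound, consider the eigenvalue law with $(m,g)=(d-k,2k+2)$. Under it, the sum of the inverse eigenvalues has mean $(d-k)/(2k+1)$, so this sum is at most $d/k$ with probability at least $1/2$. On that event $\lambda_{l'}\ge k/d\ge4\sigma$ for $l'>k$. If the small eigenvalues lie in $[\sigma,2\sigma]$, then
$$
\prod_{l\le k<l'}(1-\lambda_l/\lambda_{l'})\ge e^{-4\sigma d}\ge e^{-k}.
$$
It remains to integrate over $[\sigma,(1+\varepsilon)\sigma]^k$. We rescale this cube and use Jensen's inequality in the form
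$$
\int_{[0,1]^k}\prod_{l<l'}|t_l-t_{l'}|\,\mathrm dt\ge e^{-3k(k-1)/4}.\qquad∎
$$

**Lemma 4.** *Fix $\xi,\zeta>0$ and put $\alpha'=\xi^2/\zeta$.*

*(a) We have $\log\mathcal Z(\xi,\zeta)\ge-Cq$. If $\alpha'<\alpha_c$, then $\log\mathcal Z(\xi,\zeta)\le Cq$.*

*(b) We have $\log\mathcal Z(\xi,\zeta)=v\{f(\alpha')^2/8+o(1)\}$.*

*(c) Let $\alpha'>\alpha_c$ and $k_*=qf(\alpha')/(2L)$. For small enough $s_0>0$ and every $\varepsilon>0$, there is $c>0$ such that*
$$
Q_{\xi,\zeta}\Big(\big|\#\{l:s_l(M_\perp)>s_0\sqrt q\}-k_*\big|>\varepsilon k_*\Big)\le e^{-cv}.
$$

**Proof.** Let $\omega_l=\zeta\kappa/\lambda_l$, and let $u_l$ be the corresponding eigenvectors of $S$. The frame $(u_l)$ is Haar distributed and independent of $(\omega_l)$. Integrating out the Gaussian columns gives
$$
\mathcal Z(\xi,\zeta)=\mathbb E_S\prod_{l=1}^de^{\chi(\omega_l,u_l)},\qquad
\chi(\omega,u)=\frac{\alpha'}2u^\top ZD_\omega Z^\top u-\frac q2G_n(\omega),\tag{14}
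$$
where $G_n(\omega)=q^{-1}\log\det(\mathbf I+\omega W)$. We have
$$
-Cq\omega\le\chi(\omega,u)\le Cq\min(\omega,1),
$$
and $\chi\le0$ when $\omega$ exceeds some constant $\bar\omega$. Given the eigenvalues and $u_1,\dots,u_{l-1}$, the vector $u_l$ is uniform on the sphere of $V_l=\{u_1,\dots,u_{l-1}\}^\perp$. The conditional expectation of the $l$-th factor in (14) is therefore
$$
\exp\Big\{\frac q2\big[J_n(\alpha',\omega_l,V_l)-G_n(\omega_l)\big]\Big\}.\tag{15}
$$

We first remove configurations with too many factors. If $\omega_{k_0}>1/p$, then $\lambda_{k_0}\le\zeta$. By Lemma 3, this has probability at most $\exp\{-cp^2(\log p)^{1/3}\}$. The product in (14) is at most $e^{Cpq}$, so this event contributes at most $1$ to $\mathcal Z$. In the upper bounds below we work on its complement.

*Part (a).* The lower bound follows from Jensen's inequality, since $\mathbb E\sum_l\omega_l=\zeta\kappa d\le\zeta$.

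For the upper bound, choose $\alpha'<\alpha''<\alpha_c$ and $\omega_0>0$ with $\alpha'(1+\omega_0\|W\|)\le\alpha''$. By convexity,
$$
J(\alpha'',\omega)\le\frac{\alpha''}{\alpha_c}J(\alpha_c,\omega)\le\frac{\alpha''}{\alpha_c}G(\omega).
$$
Lemma 2 then gives $J_n(\alpha'',\omega,V)\le G_n(\omega)$ for $\omega\in[\omega_0,\bar\omega]$ and all $V$ of codimension at most $k_0$.

For $\omega<\omega_0$, we have $\alpha'D_\omega\preceq(\omega/\omega_0)\alpha''D_{\omega_0}$. Jensen's inequality and the concavity of $G_n$ give
$$
J_n(\alpha',\omega,V)\le\frac\omega{\omega_0}J_n(\alpha'',\omega_0,V)\le\frac\omega{\omega_0}G_n(\omega_0)\le G_n(\omega).
$$
So (15) is at most one for every $l\le k_0$, whatever the value of $\omega_l$. The factors with $\omega_l\le1/p$ have product at most $e^{Cq}$. Integrating the others one at a time, starting from the last, proves (a).

*Part (b).* Write $f=f(\alpha')$. Call $l$ *active* if $\omega_l>L^{-2}$. Since $L^2\le p$, there are fewer than $k_0$ active indices. The inactive factors have product at most $e^{Cpq/L^2}=e^{o(v)}$. For an active index, (15) is at most $e^{q(f+o(1))/2}$.

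For $p/L^2\le k<k_0$, Lemma 3 with $\sigma=\zeta\kappa L^2$ bounds the probability of $k$ active indices by $e^{-(1-o(1))k^2L/2}$. Indeed $\sigma\le1$, $\sigma d/k^2\le\zeta L^6e^{-L}$ and $k\to\infty$. For smaller $k$ we have $k^2L=o(v)$. Hence, uniformly in $k<k_0$, the configurations with $k$ active indices contribute at most
$$
\exp\Big\{\frac{kq}2(f+o(1))-\frac{k^2L}2(1-o(1))+o(v)\Big\}.\tag{16}
$$
The maximum of the exponent is $v\{f^2/8+o(1)\}$. Summing over $k$ gives the upper bound.

If $f=0$, the lower bound follows from (a). Otherwise let $\omega_*>0$ maximize $J(\alpha',\cdot)-G$. Apply Lemma 3 with $k=\lfloor k_*\rfloor$ and $\sigma=\zeta\kappa/\omega_*$, noting that $\sigma d$ is bounded and $k\to\infty$. With probability at least $e^{-(1+o(1))k^2L/2}$, the values $\omega_1,\dots,\omega_k$ lie in $[\omega_*/(1+\varepsilon),\omega_*]$ and the others sum to at most one.

On this event the last $d-k$ factors have product at least $e^{-Cq}$. For each of the first $k$, (15) is at least $e^{q(f-C\varepsilon-o(1))/2}$. So $\log\mathcal Z\ge v\{f^2/8-C\varepsilon-o(1)\}$, and $\varepsilon$ is arbitrary.

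*Part (c).* We regard $Q_{\xi,\zeta}$ as a joint law of $(S,M_\perp)$. Choose $\omega_0>0$ such that $J(\alpha',\omega)-G(\omega)\le f/2$ for $\omega\le\omega_0$. If $k'$ of the $k$ active indices have $\omega_l\le\omega_0$, the bound (16) improves by the factor $e^{-k'qf/4}$. Comparing with (b), we obtain
$$
|k-k_*|\le\varepsilon k_*,\qquad k'\le\varepsilon k_*
$$
outside a set of $Q_{\xi,\zeta}$-probability $e^{-cv}$.

Given $S$, the rows $u_l^\top M_\perp$ are independent Gaussian vectors with mean $(\xi/\zeta)u_l^\top ZD_{\omega_l}$ and covariance $D_{\omega_l}/\zeta$. By a chi-square bound, the inactive rows have total squared norm at most $Cpq/L^2$, except with probability $e^{-cpq}$. The number of singular values of $M_\perp$ above $s_0\sqrt q$ is then at most
$$
k+\frac{Cp}{s_0^2L^2}=k+o(k_*).
$$

The $k-k'$ rows with $\omega_l>\omega_0$ can be written as $A+c_0\Xi'$, where $c_0>0$ does not depend on $\varepsilon$, and $\Xi'$ is standard Gaussian and independent of $A$. Multiply on the right by $q-k$ orthonormal vectors orthogonal to the rows of $A$. This does not increase singular values, and it leaves $c_0\Xi''$ with $\Xi''$ standard Gaussian of size $(k-k')\times(q-k)$.

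The function
$$
\Big\{\sum_l\big(s_l(\Xi'')-\sqrt q\big)^2\Big\}^{1/2}
$$
is 1-Lipschitz by Mirsky's inequality [15], and it has mean $O(k)$ by [27, Corollary 5.35]. If $\varepsilon k_*$ singular values of $\Xi''$ are below $\sqrt q/2$, this function exceeds $\sqrt{\varepsilon k_*q}/2$. By Gaussian concentration, that has probability at most $e^{-cv}$. For $s_0<c_0/2$, the count is therefore at least $(1-3\varepsilon)k_*$ outside a set of probability $e^{-cv}$. Since $\varepsilon$ is arbitrary, (c) follows. ∎

The last lemma accounts for the true signal.

**Lemma 5.** *For fixed $\varepsilon\in(0,\alpha/2)$,*
$$
\int e^{\alpha\ell}\,\mathrm d\pi\ge e^{-CrpL}\,\mathcal Z(\alpha,\alpha+\varepsilon).
$$

**Proof.** We restrict the integral to the set in Lemma 1(c). Let $A$ consist of the first $r$ rows of $\sqrt nB$, so that $\|A\|_F^2\le Cnq$ on this set. In (6) we have $c_p\ge c_d$. By Fischer's determinant inequality [15], the conditional prior density of $M_\parallel$ given $M_\perp$ is at least
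$$
\det(\mathbf I_d+M_\perp M_\perp^\top/\kappa)^{-r/2}\,
\det(\mathbf I_r+AA^\top/\kappa)^{-(p+q+2)/2}\ge e^{-CrpL}.
$$
The ball $\|M_\parallel\|_F\le1$ has volume at least $(rq)^{-rq/2}$. Lemma 1(c) thus gives
$$
\int e^{\alpha\ell}\,\mathrm d\pi\ge e^{-CrpL}\,\mathcal Z(\alpha,\alpha+\varepsilon)\,Q_{\alpha,\alpha+\varepsilon}(E),
$$
where $E$ is the event that all columns of $M_\perp$ have squared norm at most $p\log p$.

Under $Q_{\alpha,\alpha+\varepsilon}$ and given $S$, these columns are independent Gaussian vectors. Their covariances are at most $C\mathbf I_d$, and their means have norm at most $C\|Z\|\le C\sqrt p$. Markov's inequality gives $Q_{\alpha,\alpha+\varepsilon}(E)\ge2^{-q}$. ∎

## 5 Closing Discussion

We have determined how much tempering the spectral scaled Student posterior needs when the responses are correlated or overdispersed. The answer depends on the whole spectrum of the score covariance and on the ratio $p/q$. The prior spreads its mass over all directions, so a few noisy directions are not enough to create a factor, and the central condition is conservative. Once one noise factor is favoured, many are, and only the quadratic cost in Lemma 3 limits their number.

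Several questions remain open. We do not treat the boundary $\alpha=\alpha_c$. Above it, our bounds place $n\|\hat B-B_0\|_F^2$ between the orders $pq/L^2$ and $pq/L$, so the sharp constant is obtained only for posterior draws. The condition $n\ge p^{2+\delta}$ comes from the quadratic expansion of the likelihood and may be stronger than necessary. Finally, for an anisotropic design the integral in (14) no longer factors over eigenvectors, and we do not know the critical power in that case.
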